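# On Controllability and Near-controllability of Discrete-time Bilinear Systems with Noncommuting Symmetric Factors: A Root Locus Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time bilinear systems $x(k+1)=A(I+\sum_i u_i(k)B_i)x(k)$ with unconstrained real inputs, where $A,B_1,\dots,B_m$ are real symmetric matrices and $A$ is nonsingular. The matrices need not commute, and nothing further is assumed about their ranks or eigenvalues. Up to a change of coordinates and a shift of the inputs, this class contains every homogeneous bilinear system whose coefficient matrices are symmetric and have a definite linear combination. We prove that, after a number of steps depending only on the dimension, the nonsingular transition matrices fill a whole coset of an explicit Lie group. Necessary and sufficient criteria for controllability and for near-controllability follow, the former being a rank test at a single point. In particular, a single-input system is nearly controllable for every such $A$ as soon as $B_1$ has pairwise distinct nonzero eigenvalues. All maximal controllable regions and the near-controllability index are also determined. An example shows that real eigenvalues cannot replace symmetry.

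## I. Introduction

Bilinear systems are the simplest models in which an input changes the coefficients of the dynamics. In continuous time and without drift, their transition matrices form a group, and controllability is decided by the rank of a Lie algebra [1]. In discrete time a step cannot in general be undone. The transition matrices form only a semigroup, and Lie algebra methods establish accessibility [2], which is much weaker than controllability.

Checkable criteria are therefore known only for special subclasses of

$$x(k+1)=\Big(M_0+\sum_{i=1}^m u_i(k)M_i\Big)x(k),\qquad x(k)\in\mathbb R^n,\quad u_i(k)\in\mathbb R. \tag{1}$$

*A controllable region is a set in which every state can be steered to every state, itself included, in a positive number of steps. The system is controllable if $\mathbb R^n_*=\mathbb R^n\setminus\{0\}$ is such a region.* The sufficient condition of [3] needs a drift similar to an orthogonal matrix. A single control matrix of rank one was treated in [4,5], and multi-input systems in dimension two were settled in [6].

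A weaker property was introduced in [7]. *The system is nearly controllable if there are sets $\mathcal E,\mathcal F$ of Lebesgue measure zero such that every $\xi\notin\mathcal E$ can be steered to every $\eta\notin\mathcal F$.* Tie [8] studied

$$x(k+1)=(I+u(k)B)x(k) \tag{2}$$

for $B$ with real eigenvalues. He proved that (2) is nearly controllable exactly when $B$ is nonsingular and cyclic with Jordan blocks of size at most two, and he described the nearly-controllable subspaces otherwise. His key step is a root locus argument showing that a product of factors $I+uB$ can return to the identity. It depends on commutativity, since all transition matrices of (2) are polynomials in $B$. General systems are left open there. Near-controllability has since given further sufficient conditions for controllability [9], and it has been developed in continuous time [10].

In this paper we let a noncommuting drift act between the control steps. We consider

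$$x(k+1)=A\Big(I+\sum_{i=1}^m u_i(k)B_i\Big)x(k),\qquad A=A^T,\quad \det A\ne0,\quad B_i=B_i^T. \tag{3}$$

This class covers every system (1) with symmetric $M_0,\dots,M_m$ having a definite linear combination, such as discretized diffusions with controlled potentials. For system (3) we obtain the following.

- There is a number $L(n)$, depending only on $n$, such that for $l\ge L(n)$ the nonsingular $l$-step transition matrices are exactly the elements of $A^lG$, for an explicit Lie group $G$ (Theorem 5).
- Controllability and near-controllability have necessary and sufficient criteria in terms of $G$ and its Lie algebra (Theorem 6). When $m=1$ and $B_1$ has pairwise distinct nonzero eigenvalues, near-controllability always holds and controllability is read from a graph (Theorem 7).
- All maximal controllable regions are determined (Theorem 13).

We know of no earlier checkable necessary and sufficient criterion that allows at once arbitrary dimension, control matrices of arbitrary rank, and a drift that is neither orthogonal nor commuting with them.

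The proof borrows two ideas besides the real root loci of [8]. One is that proper semigroups with interior in semisimple groups are governed by the Weyl group, due to San Martin and Tonelli [11]; see [12] for a formulation by invariant cones. The other is to multiply strongly contracting elements in general position, as in Benoist [13]. The new step is Lemma 2, where real roots supply every simple reflection within a bounded number of steps.

## II. A Root Locus Approach to Controllability and Near-controllability

The idea of this section is as follows. Near a singular value of the input, one step contracts as strongly as we like. Such contractions tend to align with one another, and a general drift can keep them aligned forever. In system (3), however, an input sequence can be followed by its mirror image. A gain placed between the two enters through polynomials with only real roots, and at such a root the alignment is broken. Repeating this gives contractions in all directions, and these generate the group.

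Write $B(u)=\sum_i u_iB_i$ and $F(u)=I+B(u)$. Let $S_l$ be the set of nonsingular $l$-step transition matrices of (3), with $S_0=\{I\}$. Let $\mathcal G_j$ be the set of nonsingular matrices $A^{-j}F(u)A^j$. Define

$$G=\text{the group generated by all }\mathcal G_j\quad(j\in\mathbb Z),$$

$$\mathfrak g=\text{the Lie algebra generated by all }A^{-j}B(u)^pA^j\quad(j\in\mathbb Z,\ p\ge1,\ u\in\mathbb R^m).$$

Then $A$ normalizes $G$, and

$$A^{-l}S_l=\mathcal G_{l-1}\cdots\mathcal G_1\mathcal G_0\subset G. \tag{4}$$

Let $\mathfrak k$ and $\mathfrak p$ consist of the skew-symmetric and the symmetric matrices in $\mathfrak g$, respectively. Orthogonality between matrices refers to $\operatorname{tr}(XY^T)$. Put $|A|=(A^2)^{1/2}$ and $J=A|A|^{-1}$, so that $J=J^T=J^{-1}$.

**Lemma 1.** *(a) $G$ is an open subgroup of the group of real points of a connected algebraic group. It satisfies $G^T=G$ and has Lie algebra $\mathfrak g$. For $l\ge n^2$, the set $A^{-l}S_l$ has interior points in $G$.*

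*(b) $\log|A|=Y+C$, where $Y\in\mathfrak p$, and $C$ is symmetric and commutes with $A$ and with $\mathfrak g$.*

The proof is in the Appendix. Replacing $A$ by $e^{-C}A$ changes neither $G$ nor the sets (4). Until the end of the proof of Theorem 5 we therefore assume $C=0$. Then $A=Je^Y$, the matrix $J$ normalizes $G$, and $A^2$ lies in the identity component $G^0$. We also exclude the trivial case in which all $B_i$ vanish.

By Lemma 1(a), $G$ is a real reductive group. Let $K=G^0\cap O(n)$, which is connected. Let $\mathfrak a$ be a maximal commutative subspace of $\mathfrak p$, so $\dim\mathfrak a\le n$, and let $H=\exp\mathfrak a$. Choose a system of simple restricted roots. A vector $X\in\mathfrak a$ is *dominant* if all simple roots are nonnegative on it, and *strictly dominant* if all are positive on it.

Let $U$ be the unipotent group of the positive roots, so that $U^T$ is that of the negative roots. The Weyl group $W$ is generated by the reflections $r_\alpha$ in the simple roots $\alpha$. For $w\in W$, let $N_w$ be the set of elements of $G$ that normalize $\mathfrak a$ and act on it as $w$, and put $\Omega_w=U^TN_wU$. We use three standard facts.

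- **(F1)** Every element of $\mathfrak p$ is $K$-conjugate to an element of $\mathfrak a$, every $N_w$ meets $K$, and $G^0=KHU$. The group $G$ has at most $2^n$ components, and $N_1$ meets all of them. See [14, Ch. VII] and [15, §14].
- **(F2)** $G$ is the disjoint union of the $\Omega_w$. Multiplication $U^T\times N_1\times U\to\Omega_1$ is a diffeomorphism, and $\Omega_1$ is open and dense. If $r_\alpha$ occurs in a reduced word for $w$, then $\Omega_w$ lies in the closure of $\Omega_{r_\alpha}$. See [14, Ch. VII] and [16, §3].
- **(F3)** For $X\in\mathfrak a$, the orthogonal projection onto $\mathfrak a$ of any $K$-conjugate of $X$ lies in the convex hull of $WX$ [17].

An integer is called *bounded* if it has an upper bound depending only on $n$. For example, $|W|$ is bounded.

Let $\Sigma_l=S_{l-1}A\subset S_l$. It consists of the nonsingular products $AF\cdots AFA$ with $l$ factors $A$. By symmetry of the factors,

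$$\Sigma_l^T=\Sigma_l,\qquad \Sigma_l\,F(u)\,\Sigma_{l'}\subset\Sigma_{l+l'} \tag{5}$$

for every nonsingular $F(u)$, including $F(0)=I$. Also $\Sigma_l\subset J^lG$, with nonempty interior when $l>n^2$. A *connector* is an interior point of $\Sigma_l$ in $G$ for some even $l\le 2n^2+4$. Finally, let

$$\mathcal D=\{B(u),\ JB(u)J:\ u\in\mathbb R^m\}\subset\mathfrak p.$$

**Lemma 2.** *(a) For any $c,c'\in G$ there is a connector $h$ with $c'hc\in\Omega_1$.*

*(b) For any $c\in G$ and any simple root $\alpha$ there is a connector $h$ with $c^Thc\in\Omega_{r_\alpha}$.*

*Proof.* Part (a) holds because $\Omega_1$ is dense.

For (b), choose $\omega\in\mathfrak a$ with $\alpha(\omega)=1$ on which all other simple roots vanish. It is not central in $\mathfrak g$. By Lemma 18(b) in the Appendix, there is $D\in\mathcal D$ such that

$$\kappa\mapsto\operatorname{tr}(\omega\,\kappa^TD\kappa)\quad\text{is not constant on }K. \tag{6}$$

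Write $D=J^lB(u)J^l$ with $l\in\{n^2+1,n^2+2\}$. The matrices $g=J^lsc$, with $s$ an interior point of $\Sigma_l$, form a nonempty open set $\mathcal O\subset G$. For these,

$$g^T(I+\tau D)g=c^Thc,\qquad h=s^TF(\tau u)s.$$

By (5), $h$ is a connector whenever $I+\tau D$ is nonsingular.

For each eigenvalue $\theta$ of $\omega$, let the columns of $Q_\theta$ be an orthonormal basis of the sum of the eigenspaces of $\omega$ with eigenvalue at least $\theta$. The range of $Q_\theta$ is invariant under $U$. It is also invariant under $N_w$ if $r_\alpha$ does not occur in a reduced word for $w$, because then $w\omega=\omega$. For such $w$, the matrix $Q_\theta^TyQ_\theta$ is therefore nonsingular for all $y\in\Omega_w$. By (F2),

$$y\in G,\quad \det(Q_\theta^TyQ_\theta)=0\quad\Longrightarrow\quad y\in\overline{\Omega_{r_\alpha}}. \tag{7}$$

Put $M=Q_\theta^Tg^TgQ_\theta$, which is positive definite. Then

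$$\det\big(Q_\theta^Tg^T(I+\tau D)gQ_\theta\big)=\det M\cdot\prod_i(1+\tau\mu_i), \tag{8}$$

where the $\mu_i$ are the eigenvalues of the symmetric matrix $M^{-1/2}Q_\theta^Tg^TDgQ_\theta M^{-1/2}$. Thus, as $g$ varies, all root loci of (8) stay on the real axis. We show that one of them leaves the set of roots of $\det(I+\tau D)$.

Suppose that, for all $\theta$ and all $g\in\mathcal O$, every $\mu_i$ is zero or an eigenvalue of $D$. The function

$$\phi_\theta(g)=\sum_i\mu_i=\operatorname{tr}(M^{-1}Q_\theta^Tg^TDgQ_\theta)$$

is analytic on $G$ and takes finitely many values on $\mathcal O$. Hence it is constant on some component of $G$. It depends only on the range of $gQ_\theta$, so it is invariant under right multiplication by $N_1$. By (F1), it is constant on $G^0$.

For $\kappa\in K$ we have $\phi_\theta(\kappa)=\operatorname{tr}(Q_\theta Q_\theta^T\kappa^TD\kappa)$. Since $\omega$ is a linear combination of the projections $Q_\theta Q_\theta^T$, this contradicts (6).

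So for some $\theta$ and some $g\in\mathcal O$, one $\mu_i$ is neither zero nor an eigenvalue of $D$. Take $\tau=-1/\mu_i$. Then $h$ is a connector and (8) vanishes. By (7), a small change of $h$ puts $c^Thc$ in $\Omega_{r_\alpha}$. ∎

We next collect the directions in which arbitrarily strong contraction is available in a fixed number of steps.

**Definition 3.** A vector $X\in\mathfrak a$ is a *ray* of even length $l$, with *ends* $(g,g')\in G\times G$, if there is a neighborhood $V$ of $I$ in $G$ such that $gVe^{tX}Vg'\subset\Sigma_l$ for all large $t$.

Positive multiples and $W$-conjugates of a ray are rays of the same length. By (5), a ray with ends $(g,g')$ also has ends $(g'^T,g^T)$.

Rays will be recognized as follows. Suppose that $l$ is even and

$$c(t)\,e^{tX}c'(t)\in\Sigma_l\ \text{ for all large }t,\qquad c(t),\,c'(t)\text{ convergent in }G. \tag{9}$$

Then $X$ is a ray of length at most $l+4n^2+8$. Indeed, fix a connector $h$ and put $g=hc(\infty)$ and $g'=c'(\infty)h$. For $v,v'$ near $I$ and $t$ large, both $gvc(t)^{-1}$ and $c'(t)^{-1}v'g'$ are near $h$. Multiplying (9) by these two matrices gives $gve^{tX}v'g'$.

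**Lemma 4.** *There are strictly dominant rays $X_1,\dots,X_r$ of bounded length, with $r\le2n$, such that every element of $\mathfrak a$ is a nonnegative combination of the vectors $wX_i$, $w\in W$.*

*Proof.* **Step 1: rays from singular inputs.** Let $D\in\mathcal D$. Let $E_\lambda$ be its spectral projections for the nonzero eigenvalues $\lambda$, and let $E=\sum_\lambda E_\lambda$. These are polynomials in $D$ without constant term, so they lie in $\mathfrak p$. If $\kappa\in K$ and $\kappa D\kappa^T\in\mathfrak a$, then $\kappa E_\lambda\kappa^T\in\mathfrak a$ by maximality of $\mathfrak a$.

Put $g=A^2$ if $D=B(u)$, and $g=JA$ if $D=JB(u)J$. Then $g\in G$, and $g^T(I+\tau D)g$ lies in $\Sigma_4$ or $\Sigma_2$, respectively, whenever it is nonsingular. As $t\to\infty$, both

$$e^{tE_\lambda}\Big(I+\frac{e^{-t}-1}{\lambda}D\Big)\qquad\text{and}\qquad e^{-tE}(I+e^tD)$$

have nonsingular limits. They converge in $G$, which is closed in $GL_n(\mathbb R)$. By (9), $-\kappa E_\lambda\kappa^T$ and $\kappa E\kappa^T$ are rays of bounded length.

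For fixed $D$ and $\kappa$ these rays sum to zero. As $D$ and $\kappa$ vary, their nonnegative combinations therefore form a linear subspace $\mathfrak a'$, and it is $W$-invariant. By (F3), every $K$-conjugate of every $E_\lambda$ projects into $\mathfrak a'$. These conjugates span $\mathfrak p$ by Lemma 18(a), so $\mathfrak a'=\mathfrak a$.

By Steinitz's theorem, at most $2\dim\mathfrak a$ of these rays already generate $\mathfrak a$ as a convex cone. Let $X_1',\dots,X_r'$ be their dominant $W$-conjugates.

**Step 2: combining rays.** Let $X,\tilde X$ be dominant rays with ends $(g,g')$ and $(\tilde g,\tilde g')$. Let $h$ be a connector, and write $g'h\tilde g=z^-\nu z^+$ with $z^-\in U^T$, $\nu\in N_w$, $z^+\in U$. Then

$$(ge^{tX}g')\,h\,(\tilde ge^{t\tilde X}\tilde g')=g\,(e^{tX}z^-e^{-tX})\;e^{t(X+w\tilde X)}\;\nu\,(e^{-t\tilde X}z^+e^{t\tilde X})\,\tilde g'.$$

The two bracketed factors on the right converge, by dominance. So $X+w\tilde X$ is a ray by (9).

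By Lemma 2(a), $X+\tilde X$ is a ray. Taking $\tilde X=X$ with ends $(g'^T,g^T)$ and using Lemma 2(b), we find that $X+r_\alpha X$ is a ray for each simple root $\alpha$. Both operations keep lengths bounded.

The vector $X+r_\alpha X$ is dominant. Indeed, $\alpha$ vanishes on it, and $\beta(r_\alpha X)\ge\beta(X)$ for every other simple root $\beta$. This inequality is strict if $\alpha(X)>0$ and $\beta$ is adjacent to $\alpha$ in the Dynkin diagram.

**Step 3: strict dominance.** Put $X=\sum_iX_i'$. Every component of the Dynkin diagram contains a root that is positive on $X$. Otherwise the roots of that component would vanish on all $wX_i'$, which span $\mathfrak a$.

If $X$ is not strictly dominant, there are thus adjacent simple roots with $\alpha(X)>0$ and $\beta(X)=0$. Replacing $X$ by $X+(X+r_\alpha X)$ increases the number of simple roots that are positive on it. After at most $n$ replacements, $X$ is strictly dominant.

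Finally put $X_i=X_i'+\varepsilon X$. Generating $\mathfrak a$ as a convex cone is an open condition, so any sufficiently small $\varepsilon>0$ works. ∎

We can now determine the transition matrices.

**Theorem 5.** *For each $n$ there is an integer $L(n)$ such that every system (3) of dimension $n$ satisfies*

$$S_l=A^lG\qquad\text{for all }l\ge L(n).$$

*Proof.* **Step 1: absorbing unipotent factors.** Let $X$ be strictly dominant, $z^+\in U$, $z^-\in U^T$, and let $V$ be a neighborhood of $I$ in $G$. We claim that

$$z^+e^{tX}z^-\in Ve^{tX}V\quad\text{for all large }t. \tag{10}$$

The left side equals $e^{tX/2}y\,e^{tX/2}$, where

$$y=(e^{-tX/2}z^+e^{tX/2})(e^{tX/2}z^-e^{-tX/2})\to I.$$

By (F2), $y=y^-y^0y^+$ with $y^-\in U^T$, $y^0\in N_1$, $y^+\in U$, all tending to $I$. So the left side of (10) equals

$$(e^{tX/2}y^-e^{-tX/2})\,y^0\;e^{tX}\;(e^{-tX/2}y^+e^{tX/2}).$$

The factors on both sides of $e^{tX}$ tend to $I$, which proves (10).

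**Step 2: chains.** A *chain* is a sequence of rays $X^{(0)},\dots,X^{(q)}$ taken from Lemma 4, with chosen ends $(g_j,g_j')$, separated by connectors $h_1,\dots,h_q$. Write

$$g_{j-1}'h_jg_j=z_j^-\nu_jz_j^+$$

as in (F2), and put $z_0^+=z_{q+1}^-=I$. Since $h_j$ is an interior point, we may move it so as to replace $\nu_j$ by $\nu_jv_j$, for any $v_j\in G$ near $I$, while keeping $z_j^\pm$ fixed.

By (10), for all $t_j$ above some $t_*$, the $j$th ray provides the element

$$g_j\,(z_j^+)^{-1}e^{t_jX^{(j)}}(z_{j+1}^-)^{-1}g_j'.$$

When we multiply these elements and the connectors, all unipotent factors cancel. We obtain

$$g_0\,e^{t_0X^{(0)}}\nu_1v_1\,e^{t_1X^{(1)}}\cdots\nu_qv_q\,e^{t_qX^{(q)}}g_q'\in\Sigma_l. \tag{11}$$

Here $l$ is even and independent of the $t_j$ and $v_j$, and it is bounded if $q$ is. Let $w_j\in W$ be induced by $\nu_1\cdots\nu_j$, with $w_0=1$.

A chain can be extended in two ways:

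- By Lemma 2(a), we can append any $X_i$, with $w_{q+1}=w_q$.
- By Lemma 2(b), we can append the last ray again with transposed ends, with $w_{q+1}=w_qr_\alpha$ for any prescribed simple root $\alpha$.

Since the $r_\alpha$ generate $W$, we can append a bounded number of rays in such a way that $(w_j,X^{(j)})$ runs through all of $W\times\{X_1,\dots,X_r\}$. Call such a stretch of the chain a *round*.

**Step 3: one full component.** By Lemma 18(c), $G^0=(U^THU)^d$ for a bounded $d$. Take a chain of $2d+1$ rounds. In (11), put $v_j=I$ except between consecutive rounds, and move all $\nu_j$ to the right.

Each round then contributes a factor $\exp(\sum_jt_jw_jX^{(j)})$. By Lemma 4, the sums with all $t_j\ge t_*$ cover $\mathfrak a$, so this factor is an arbitrary element of $H$. Each remaining $v_j$ is conjugated by a fixed element. Hence, for some $g\in G$ and some neighborhood $V$ of $I$,

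$$g_0\,(HVH)^{2d}\,g\subset\Sigma_l.$$

Every element of $U$ or $U^T$ can be conjugated into $V$ by an element of $H$. So $HVH$ contains both $U^TH$ and $U$. Therefore $S_l$ contains the component $g_0G^0g$ of $G$, with $l$ even and bounded.

**Step 4: all components.** Since $A^2\in G^0$, the image of $\mathcal G_j$ in $G/G^0$ depends only on the parity of $j$. The two images contain the identity and generate $G/G^0$, whose order is at most $2^n$. By (4), $A^{-l'}S_{l'}$ meets every component of $G$ once $l'\ge2^{n+1}$. For such $l'$,

$$S_{l'+l}\supset S_{l'}\,g_0G^0g=A^{l'}G=A^{l'+l}G.$$

The opposite inclusion is (4). ∎

From now on $C$ is again arbitrary. Let

$$\mathcal R=\{\xi\in\mathbb R^n:\ \dim\mathfrak g\xi=n\}.$$

This set is either empty or the complement of a proper algebraic set. Its connected components are the open orbits of $G^0$. They play the role of the orthants in [8]. The matrices $A$ and $|A|^t$, $t\in\mathbb R$, normalize $\mathfrak g$ and hence preserve $\mathcal R$. In particular, $A^2=|A|^2$ preserves each component.

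**Theorem 6.** *(a) System (3) is nearly controllable if and only if $\mathcal R\ne\varnothing$ and the group generated by $A$ and the nonsingular matrices $F(u)$ permutes the components of $\mathcal R$ transitively. In that case any state of $\mathcal R$ can be steered to any state of $\mathcal R$ in $L(n)$ or $L(n)+1$ steps.*

*(b) Let $n\ge2$ and fix any $\xi\ne0$. System (3) is controllable if and only if*

$$\dim\mathfrak k\xi=n-1.$$

*In that case every transition in $\mathbb R^n_*$ can be made in exactly $L(n)$ steps.*

*Proof.* Necessity is proved in the Appendix.

For (a), the group in question is $\bigcup_jA^jG$. If $\xi\in\mathcal R$, the set $A^jG\xi$ depends only on the parity of $j$. Transitivity gives $\mathcal R=G\xi\cup AG\xi$, and Theorem 5 applies.

For (b), the orbit $K\xi$ is open and closed in the sphere through $\xi$, so $K$ is transitive on spheres. Since $\mathfrak k\ne0$, some $B_i$ is nonzero, and $\zeta^TB_i\zeta\ne0$ for some $\zeta$. Then $\mathfrak k\zeta+\mathbb RB_i\zeta=\mathbb R^n$, so $\zeta\in\mathcal R$. The set $\mathcal R$ is invariant under $K$ and under nonzero scalars, so $\mathcal R=\mathbb R^n_*$. Being connected, it is a single $G^0$-orbit. Theorem 5 completes the proof. ∎

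Under the eigenvalue hypothesis of [7], the criteria need no Lie algebra at all.

**Theorem 7.** *In system (3), let $m=1$ and let $B=B_1$ have $n$ distinct nonzero eigenvalues. Then the system is nearly controllable for every nonsingular symmetric $A$.*

*Further, write $A=(a_{ij})$ in an orthonormal eigenbasis of $B$. Let $\Gamma$ be the graph, with loops allowed, that joins $i$ and $j$ when $a_{ij}\ne0$. The system is controllable if and only if $\Gamma$ is connected and not bipartite. In that case $S_l=GL_n(\mathbb R)$ for all $l\ge L(n)$.*

*Proof.* Take $B=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Its positive powers span the diagonal matrices, so $G$ contains all positive diagonal matrices. As $u$ crosses $-1/\lambda_i$, only the $i$th diagonal entry of $F(u)$ changes sign. Hence $G$ contains all nonsingular diagonal matrices. One orbit of $G$ is therefore open and dense, and it must equal $\mathcal R$. Theorem 6(a) gives near-controllability.

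Since $\mathfrak g$ contains the diagonal matrices, it is spanned by matrix units. Since it is also closed under transposition, $\mathfrak g=\bigoplus_s\mathfrak{gl}(V_s)$ for a decomposition of $\mathbb R^n$ into coordinate subspaces $V_s$. These are the minimal $\mathfrak g$-invariant subspaces, so $A$ permutes them. As $A$ is symmetric, $AV_s=V_{s'}$ implies $AV_{s'}=V_s$.

If $\Gamma$ is connected, there is thus either one subspace, or two subspaces exchanged by $A$. The second case makes $\Gamma$ bipartite. In the first case $G=GL_n(\mathbb R)$, and Theorem 5 applies.

Conversely, if $\Gamma$ is disconnected or bipartite, then a proper coordinate subspace, or a union of two such subspaces, is invariant. ∎

**Remark 8.** Suppose that $M_0,\dots,M_m$ in (1) are symmetric and some linear combination of them is definite. We may perturb this combination so that the coefficient of $M_0$ is nonzero. After a shift of the inputs, $M_0=\sigma P$ with $\sigma=\pm1$ and $P$ positive definite. In the coordinates $P^{1/2}x$ the system is (3), with

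$$A=M_0,\qquad B_i=\sigma P^{-1/2}M_iP^{-1/2}.$$

Definiteness cannot be omitted. The symmetric matrix $\begin{bmatrix}1&u\\u&-1\end{bmatrix}$ multiplies norms by $\sqrt{1+u^2}$, so a step with $u\ne0$ can never be undone.

**Remark 9.** The return to the identity in [8, Lemma 1] is the commutative prototype of Theorem 5. That lemma also allows Jordan blocks of size two, which do not occur in (3) and are not treated here. The construction in [8] uses a number of steps that depends on the two states, whereas $L(n)$ depends neither on the states nor on the matrices. We do not obtain a formula for $L(n)$. Counting parameters in Theorem 7 shows that $L(n)\ge n^2$.

**Algorithm 10.** Steps for testing system (3) and finding inputs:

1. Take the span of the coefficient matrices of $B(u),\dots,B(u)^n$. Close it under commutators and under $X\mapsto AXA^{-1}$. The result is $\mathfrak g$.
2. For $n\ge2$, compute the rank of the first columns of $X-X^T$, as $X$ runs through a basis of $\mathfrak g$. The system is controllable exactly when this rank is $n-1$.
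3. Compute the components of $\mathcal R$. Join two of them if $A$ or some nonsingular $F(u)$ maps one to the other. The system is nearly controllable exactly when this graph is nonempty and connected.
4. For $\xi,\eta$ in one controllable region, solve $AF(u(l-1))\cdots AF(u(0))\xi=\eta$ over the reals for $l=1,2,\dots$. By Theorem 13 below, a solution appears no later than $l=L(n)+1$.

Steps 1 and 2 are linear algebra, and for $m=1$ they take polynomially many arithmetic operations. For rational data, Steps 3 and 4 are finite semialgebraic computations [18]; we do not claim that they are efficient.

## III. Nearly-controllable Subspaces and Near-controllability Index

Consider (3) with $A=\operatorname{diag}(1,2)$ and $B_1=I$. The orbits of $G$ in $\mathbb R^2_*$ are the punctured lines. The ratio $x_2/x_1$ doubles at each step, so only the two coordinate axes give controllable regions. In general we must identify the orbits to which the drift returns.

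**Definition 11.** A *nearly-controllable subspace* of system (3) is a maximal nonempty controllable region in $\mathbb R^n_*$.

The name is adapted from [8]. The regions constructed there are open parts of linear subspaces, while here they may be curved (Example 16).

**Lemma 12.** *If $\eta$ is reached from $\xi$ in $l$ steps, singular steps being allowed, then $\eta\in\overline{A^lG\xi}$. Moreover, either $\eta\in A^lG\xi$ or $\dim\mathfrak g\eta<\dim\mathfrak g\xi$.*

*Proof.* The inputs with nonsingular $F(u)$ are dense, so the first claim follows from (4). By Lemma 1(a), $G$ is semialgebraic. Hence the orbit $A^lG\xi=GA^l\xi$ is a semialgebraic set, of dimension $\dim\mathfrak g\xi$. Its closure minus itself is $G$-invariant and has smaller dimension [18, §2.8]. ∎

**Theorem 13.** *The nearly-controllable subspaces of system (3) are exactly the sets $G\xi\cup AG\xi$, where $\xi\ne0$ satisfies*

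$$(\log|A|)\,\xi\in\mathfrak g\xi. \tag{12}$$

*Every transition within such a set can be made in $L(n)$ or $L(n)+1$ steps.*

*Proof.* Assume (12). By Lemma 1(b), $C\xi=X\xi$ for some $X\in\mathfrak g$. Since $C$ and $X$ commute, $e^{2C}\xi=e^{2X}\xi$. Hence

$$A^2\xi=e^{2Y}e^{2X}\xi\in G\xi.$$

By Theorem 5, $G\xi\cup AG\xi$ is a controllable region with the stated number of steps. If $\eta$ and $\xi$ can be reached from each other, Lemma 12 forces $\eta\in A^lG\xi$ for some $l$. So this region is the largest one containing $\xi$.

Conversely, let $\xi$ belong to a controllable region. It returns to itself after some even number $l>0$ of steps, so $|A|^lG\xi=G\xi$ by Lemma 12.

Consider the positive definite matrices that are diagonal in a fixed orthonormal eigenbasis of $A$ and map $G\xi$ onto itself. They form a semialgebraic group, which is therefore closed and has finitely many components. Its logarithm is a closed subgroup of $\mathbb R^n$ with finitely many components, hence a linear subspace. Thus $|A|^t\xi\in G\xi$ for all real $t$. Differentiating at $t=0$ gives (12). ∎

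**Definition 14.** The *near-controllability index* of system (3) is the largest dimension $h$ of a maximal controllable region.

By Theorem 13,

$$h=\max\{\dim\mathfrak g\xi:\ (\log|A|)\xi\in\mathfrak g\xi\}.$$

For $A=I$ and $m=1$, this is the number of distinct nonzero eigenvalues of $B_1$, in agreement with [8]. In contrast to [8], $h=n$ does not imply near-controllability, as Example 16 shows.

## IV. Examples

**Example 15.** Let $\Delta$ be the $n\times n$ tridiagonal matrix with diagonal entries $-2$ and neighboring entries $1$. Let $P$ be diagonal with distinct positive entries. Consider

$$x(k+1)=(M+u(k)P)x(k),\qquad M=I+\delta\Delta,\quad 0<\delta\le\tfrac14.$$

This is an Euler scheme for the diffusion $\dot x=(\Delta+vP)x$.

The matrix $M$ is positive definite, so Remark 8 applies with $A=M$ and $B=M^{-1/2}PM^{-1/2}$. The matrix $B^{-1}$ is similar to the symmetric tridiagonal matrix $P^{-1/2}MP^{-1/2}$, whose neighboring entries are nonzero. So its eigenvalues are simple.

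The matrices $M$ and $P$ have no nontrivial common invariant subspace, so $\Gamma$ is connected. It has loops because $M$ is definite. By Theorem 7 the system is controllable, and every nonsingular matrix is a product of exactly $L(n)$ matrices of the form $M+uP$. The diffusion itself never leaves the nonnegative orthant. Elliott [19] found this effect of discretization in dimension two.

**Example 16.** Let $A_0$ be the $d\times d$ diagonal matrix of the first $d$ primes, and let $B_0$ be the all-ones matrix. Let the system act on $\bigwedge^p\mathbb R^d$ through

$$A=\textstyle\bigwedge^pA_0,\qquad F(u)=\bigwedge^p(I+uB_0).$$

Since $B_0$ has rank one, $F(u)$ is affine in $u$, and this is a system (3).

The ratios of distinct primes are pairwise different. So the matrices $A_0^{-j}B_0A_0^j$ span $I$ and all off-diagonal matrix units. Also, $\det(I+uB_0)$ changes sign. Hence $G=\bigwedge^pGL_d(\mathbb R)$ and $\log A\in\mathfrak g$.

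For $(d,p)=(4,2)$, the nonzero orbits are the punctured quadric

$$x_{12}x_{34}-x_{13}x_{24}+x_{14}x_{23}=0$$

and its complement. The system is nearly controllable but not controllable, although it has no nontrivial invariant linear subspace. The quadric is a five-dimensional nearly-controllable subspace.

For $(d,p)=(6,3)$ there are two open orbits [20]. Thus $h=n=20$, but the system is not nearly controllable. The transitivity condition in Theorem 6(a) cannot be dropped.

**Example 17.** Consider $x(k+1)=A(I+u(k)B)x(k)$ with

$$B=\operatorname{diag}(1,2,3),\qquad A^{-1}=vw^T+\varepsilon I,\qquad v=(1,1,1)^T,\quad w=(1,-5,5)^T.$$

For $\varepsilon>0$, the matrix $A$ is diagonalizable with positive eigenvalues, but it is not symmetric.

The matrices $\Psi(u)=\operatorname{adj}(I+uB)/(1+u^2)$ are uniformly bounded. They satisfy $w^T\Psi(u)v=1$, because

$$(1+2u)(1+3u)-5(1+u)(1+3u)+5(1+u)(1+2u)=1+u^2.$$

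Choose an open ball $\mathcal N$ about $v$, of radius less than one, on which $w^T\Psi(u)y\ge\frac12$ for all $u$. Let $\mathcal C$ be the set of nonzero multiples of points of $\mathcal N$. For small $\varepsilon$, we have $A^{-1}\Psi(u)\mathcal C\subset\mathcal C$ for all $u$.

Put $y=A^{-1}x$, so that $y(k+1)=(I+u(k)B)Ay(k)$. If $y(k+1)\in\mathcal C$, it has no zero entry, so $I+u(k)B$ is nonsingular. Then $y(k)$ is a nonzero multiple of $A^{-1}\Psi(u(k))y(k+1)$ and lies in $\mathcal C$.

Thus $\mathcal C$ cannot be entered from outside, and the system is not nearly controllable. Theorem 7 fails if $A$ is only assumed to have real eigenvalues. The polynomial $1+u^2$, with its nonreal roots, has taken the place of (8).

## V. Conclusions

For system (3), the nonsingular transition matrices fill a coset of a Lie group after a number of steps depending only on the dimension. This gives necessary and sufficient criteria for controllability and near-controllability without commutativity, and it determines all nearly-controllable subspaces. The true growth of $L(n)$ remains open. It would also be of interest to treat normal drifts, and control matrices with Jordan blocks of size two.

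## VI. Appendix

*Proof of Lemma 1.* (a) We use the usual dimension argument for algebraic groups. Let $Z_l$ be the Zariski closure of $A^{-l}S_l$ in $GL_n(\mathbb C)$. It is irreducible, being the closure of the image of a polynomial map $\Phi_l$ of the inputs. By (4), $Z_l\subset Z_{l+1}$. Hence $Z_l=Z_{l+1}$ for some $l\le n^2$.

For this $l$ and every nonsingular $F(u)$, the inclusion $S_lAF(u)\subset S_{l+1}$ gives

$$A^{-1}Z_lA\,F(u)\subset Z_l.$$

Equality holds, by irreducibility and dimension. Taking $u=0$ shows that $A$ normalizes $Z_l$, and then $Z_lF(u)=Z_l$. So $Z_lG=Z_l$ and $G\subset Z_l$. By (4), $Z_l$ is the Zariski closure of $G$, a connected algebraic group defined over $\mathbb R$.

The differential of $\Phi_l$ has rank $\dim Z_l$ on a nonempty Zariski-open set, which contains real points arbitrarily near zero. So $A^{-l}S_l$ has interior points in $Z_l(\mathbb R)$, and $G$ is open there. By (4), the interior persists for larger $l$.

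The Lie algebra of $G$ contains $(I+\tau B(u))^{-1}B(u)$ for small $\tau$, hence all $B(u)^p$. It is normalized by $A$, so it contains $\mathfrak g$. Conversely, $\log F(u)\in\mathfrak g$ for small $u$. By the Campbell–Hausdorff formula, $\log\Phi_l$ takes values in $\mathfrak g$ near zero, so $\dim G\le\dim\mathfrak g$. Finally, $\mathcal G_j^T=\mathcal G_{-j}$ gives $G^T=G$.

(b) The operator $X\mapsto A^2XA^{-2}$ is positive definite and preserves $\mathfrak g$. So does its logarithm, and hence $[\log|A|,\mathfrak g]\subset\mathfrak g$. Write $\log|A|=Y+C$ with $Y\in\mathfrak g$ and $C\perp\mathfrak g$.

Since $\mathfrak g^T=\mathfrak g$, both $Y$ and $C$ are symmetric. Moreover, $\mathfrak g^\perp$ is also the complement of $\mathfrak g$ for the form $\operatorname{tr}(XX')$. Conjugation by $A$ therefore preserves the decomposition, and it fixes $C$.

For $X\in\mathfrak g$, the matrix $X'=[C,X]$ lies in $\mathfrak g$, and

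$$\operatorname{tr}(X'X'^T)=\operatorname{tr}(C[X,X'^T])=0.$$

So $X'=0$. ∎

**Lemma 18.** *Assume $C=0$.*

*(a) The $K$-conjugates of the spectral projections of members of $\mathcal D$, for nonzero eigenvalues, span $\mathfrak p$. Moreover, $\mathfrak k=[\mathfrak p,\mathfrak p]$.*

*(b) If $\omega\in\mathfrak p$ is not central in $\mathfrak g$, then (6) holds for some $D\in\mathcal D$.*

*(c) $G^0=(U^THU)^d$ for a bounded integer $d$.*

*Proof.* First, a $K$-invariant subspace $\mathfrak q\subset\mathfrak p$ commutes with its orthogonal complement $\mathfrak q^\perp$ in $\mathfrak p$. Indeed, let $P\in\mathfrak q$, $P'\in\mathfrak q^\perp$ and $X=[P,P']\in\mathfrak k$. Then $\operatorname{tr}(X^2)=\operatorname{tr}([X,P]P')=0$, so $X=0$.

(a) Let $\mathfrak q$ be the span in question. The space $\mathfrak q+[\mathfrak q,\mathfrak q]$ is stable under brackets with $\mathfrak k$, with $\mathfrak q$ and with $\mathfrak q^\perp$. So it is an ideal, and it is normalized by $e^Y$. It is also normalized by $J$, because conjugation by $J$ preserves $K$ and $\mathcal D$. Thus it is normalized by $A$. It contains all $B(u)^p$, so it equals $\mathfrak g$. Both claims follow.

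(b) Suppose that all the functions in (6) are constant. Differentiating shows that $\mathcal D$ is orthogonal to the span $\mathfrak q$ of the $K$-conjugates of $[\mathfrak k,\omega]$. By the first paragraph, $\mathfrak q$ commutes with $\mathcal D$. It then commutes with the spectral projections in (a) and with their $K$-conjugates, so it is central in $\mathfrak g$.

A symmetric central element is orthogonal to every commutator, and $\mathfrak q$ is spanned by commutators. Hence $\mathfrak q=0$, and $K$ fixes $\omega$. The first paragraph, applied to $\mathbb R\omega$, now shows that $\omega$ is central. This is a contradiction.

(c) The sum of the Lie algebras of $U^T$, $H$ and $U$ contains $\mathfrak p$. By (a), these three groups generate $G^0$. So $G^0$ is the increasing union of the $\sigma$-compact sets $(U^THU)^d$. By Baire's theorem one of them has an interior point, and then their interiors cover $G^0$. One of them therefore contains the compact group $K$. Since $G^0=KHU$, some exponent $d$ works.

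By (a), the center of $\mathfrak g$ lies in $\mathfrak a$. Thus $G^0$ is the direct product of a central subgroup of $H$ and the semisimple group $[G^0,G^0]$. Iwasawa decompositions are conjugate, so the least $d$ depends only on the isomorphism class of $[G^0,G^0]$.

There are finitely many real semisimple Lie algebras of dimension at most $n^2$, and each has finitely many representations of dimension $n$ up to equivalence. So only finitely many classes occur, and $d$ is bounded. ∎

*Proof of Necessity of Theorem 6.* By Lemma 12, the states reachable from $\xi\notin\mathcal R$ lie in countably many semialgebraic sets of dimension less than $n$. They form a set of measure zero.

If the system is nearly controllable, some $\xi$ reaches almost every state. Then $\xi\in\mathcal R$, and $\xi$ reaches a point of each component of $\mathcal R$. By Lemma 12, each such point lies in some $A^lG\xi$. This proves (a).

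If the system is controllable, the first paragraph gives $\mathcal R=\mathbb R^n_*$. For $n\ge2$ this set is connected, so $G^0$ is transitive on it. We pass to the compact subgroup, as is classical in continuous time [21].

Take a strictly dominant $X\in\mathfrak a$. The eigenspace of its largest eigenvalue is fixed pointwise by $U$, and it contains a common eigenvector $\zeta$ of $H$. By (F1), every point of $G^0\zeta$ is a positive multiple of a point of $K\zeta$. Hence $K$ is transitive on spheres, and $\dim\mathfrak k\xi=n-1$ for every $\xi\ne0$. This proves (b). ∎

## References

[1] D. L. Elliott, *Bilinear Control Systems: Matrices in Action*. Springer, 2009.

[2] F. Albertini and E. D. Sontag, "Discrete-time transitivity and accessibility: analytic systems," *SIAM J. Control Optim.*, vol. 31, pp. 1599–1622, 1993.

[3] T. J. Tarn, D. L. Elliott, and T. Goka, "Controllability of discrete bilinear systems with bounded control," *IEEE Trans. Automat. Control*, vol. 18, pp. 298–301, 1973.

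[4] T. Goka, T. J. Tarn, and J. Zaborszky, "On the controllability of a class of discrete bilinear systems," *Automatica*, vol. 9, pp. 615–622, 1973.

[5] M. E. Evans and D. N. P. Murthy, "Controllability of a class of discrete time bilinear systems," *IEEE Trans. Automat. Control*, vol. 22, pp. 78–83, 1977.

[6] L. Tie, "On controllability and near-controllability of multi-input discrete-time bilinear systems in dimension two," arXiv:1401.5567, 2014.

[7] L. Tie, K.-Y. Cai, and Y. Lin, "On uncontrollable discrete-time bilinear systems which are 'nearly' controllable," *IEEE Trans. Automat. Control*, vol. 55, pp. 2853–2858, 2010.

[8] L. Tie, "On near-controllability, nearly-controllable subspaces, and near-controllability index of a class of discrete-time bilinear systems: a root locus approach," arXiv:1401.6651, 2014.

[9] L. Tie, "On controllability of discrete-time bilinear systems by near-controllability," *Systems Control Lett.*, 2016.

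[10] W. Zhao and L. Tie, "A new approach to near-controllability of bilinear systems: addressing semigroups through analyzing the uncontrollable regions," *IEEE Trans. Automat. Control*, vol. 71, pp. 3804–3815, 2026; see also arXiv:2608.24029.

[11] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, pp. 59–88, 1995.

[12] E. V. Castelani, J. A. N. Cossich, A. J. Santana, and E. C. Viscovini, "Invariant cones for semigroups and controllability of bilinear control systems," arXiv:2107.11475, 2021.

[13] Y. Benoist, "Propriétés asymptotiques des groupes linéaires," *Geom. Funct. Anal.*, vol. 7, pp. 1–47, 1997.

[14] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed. Birkhäuser, 2002.

[15] A. Borel and J. Tits, "Groupes réductifs," *Publ. Math. IHÉS*, vol. 27, 1965.

[16] A. Borel and J. Tits, "Compléments à l'article « Groupes réductifs »," *Publ. Math. IHÉS*, vol. 41, pp. 253–276, 1972.

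[17] B. Kostant, "On convexity, the Weyl group and the Iwasawa decomposition," *Ann. Sci. École Norm. Sup.*, vol. 6, pp. 413–455, 1973.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[19] D. L. Elliott, "A controllability counterexample," *IEEE Trans. Automat. Control*, vol. 50, pp. 840–841, 2005.

[20] N. Hitchin, "The geometry of three-forms in six dimensions," *J. Differential Geom.*, vol. 55, pp. 547–576, 2000.

[21] W. M. Boothby, "A transitivity problem from control theory," *J. Differential Equations*, vol. 17, pp. 296–307, 1975.
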